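# Distant Outliers versus Breakdown Point: Sharp Bounds for Bounded Radial Pseudodistances in Student and Normal Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power pseudodistance estimators of location and scale remain sensitive to arbitrarily distant outliers. Rényi pseudodistance estimators ignore such outliers, but their breakdown point is zero. We determine how far the two requirements can be reconciled. We consider all decomposable pseudodistances for location and scatter in $\mathbb R^d$ whose criterion is a continuous function of the scatter determinant and the Mahalanobis distance, extending continuously to infinite distance. Suppose that the breakdown point is at least $\eta>0$ throughout the model. In the worst case over the model, the following holds.

**(i)** In the Student family with $\nu$ degrees of freedom, a fraction $\varepsilon<\eta$ of distant outliers inflates the estimated scale by a factor exceeding $[(1-\varepsilon)(1-\eta)/(1-\varepsilon-\eta)]^{1/\nu}$. This is the exact infimum in every dimension.

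**(ii)** In the normal family, for smooth criteria, the least possible influence of a distant outlier on the log-scale depends on the permitted relative variance $v$ of the location estimator. For fixed $d$ and $\eta$, it tends to $\eta/[2(1-\eta)]$ as $v\downarrow1$ and is asymptotic to $\eta/[2(1-\eta)\ln v]$ as $v\to\infty$.

## 1. BASIC CONCEPTS AND RESULTS

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$, where $\mu\in\mathbb R^d$ and $\Sigma$ is a positive definite $d\times d$ matrix. The scale and the Mahalanobis distance are
$$
\sigma(\theta)=(\det\Sigma)^{1/(2d)},\qquad r_\theta(x)=|\Sigma^{-1/2}(x-\mu)|.
$$
We consider the distributions $P_\theta$ with densities $p_\theta=\sigma(\theta)^{-d}f(r_\theta)$, where
$$
f(r)\propto(1+r^2)^{-(\nu+d)/2},\quad \nu>0,\qquad\text{or}\qquad f(r)\propto e^{-r^2/2}.
$$
These are the *Student* and the *normal* families. We write $Q\cdot g=\int g\,dQ$.

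Broniatowski and Vajda (2009) call a pseudodistance *decomposable* if it has the form
$$
\mathfrak D(P_\theta,Q)=\mathfrak D^0(P_\theta)+\mathfrak D^1(Q)+Q\cdot\rho_\theta .
$$
We absorb $\mathfrak D^0$ into $\rho_\theta$. The corresponding estimator is the set $T(Q)$ of global minimizers of $Q\cdot\rho_\theta$. A criterion $\rho_\theta$ comes from a pseudodistance exactly when it is Fisher consistent, that is, $T(P_\theta)=\{\theta\}$ for all $\theta$.

**Definition 1.1.** A decomposable pseudodistance and its estimator are *bounded radial* if
$$
\rho_\theta(x)=\ell\big(\sigma(\theta),r_\theta(x)\big)
$$
for a continuous function $\ell:(0,\infty)\times[0,\infty]\to\mathbb R$. We put $c(\sigma)=\ell(\sigma,\infty)$.

Neither scale equivariance nor monotonicity of $\ell$ is assumed. The class contains the power and Rényi estimators of all orders $\alpha>0$. It contains every criterion of the integral type $\int\psi^0(p_\theta)\,dx+\rho(p_\theta(x))$ for which the first term is continuous in $\theta$ and $\rho$ is continuous on $[0,\infty)$. It does not contain the likelihood or the subdivergence criteria.

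**Definition 1.2.** The *breakdown point* $\varepsilon^*$ is the supremum of those $\varepsilon$ for which every $\theta$ admits a compact set $\mathcal K\subset\Theta$ with
$$
\emptyset\ne T\big((1-\varepsilon)P_\theta+\varepsilon G\big)\subset\mathcal K\quad\text{for all distributions }G .
$$
For $0<\varepsilon<\varepsilon^*$, the *inflation by distant outliers* is
$$
K(\varepsilon)=\sup_\theta\ \limsup_{|x|\to\infty}\ \sup\Big\{\frac{\sigma(\theta')}{\sigma(\theta)}:\ \theta'\in T\big((1-\varepsilon)P_\theta+\varepsilon\delta_x\big)\Big\}.
$$

Translation equivariance, applied to an equal mixture of two remote translates, gives $\varepsilon^*\le1/2$.

Broniatowski and Vajda show in their Conclusions 3.2.1 and 3.4.1 that the influence function for normal scale tends at infinity to $\sigma\alpha(1+\alpha)/(\alpha^2+2)$ for the power estimator, and to zero for the Rényi estimator. We ask how small this effect can be for a given breakdown point. The answers are Theorems 2.1 and 2.2 for Student families and Theorems 3.2.1 and 3.2.2 for the normal family. The rest of this section prepares both cases.

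For $\sigma(\theta)=\sigma$ put
$$
m_\tau(\sigma)=\inf\{P_\theta\cdot\rho_{\theta'}:\sigma(\theta')=\tau\},\qquad V(\sigma)=P_\theta\cdot\rho_\theta .
$$
These depend on $\theta$ only through $\sigma$, because the criterion is invariant under volume-preserving affine maps. Fisher consistency, and translation of $\theta'$ to infinity, give
$$
V(\sigma)=m_\sigma(\sigma)\le m_\tau(\sigma)\le c(\tau). \tag{1}
$$

**Theorem 1.1.** For a bounded radial criterion, $m_\tau$ and $V$ are nondecreasing in both families. In the Student family they are concave functions of $s=\sigma^\nu$.

**Proof.** Both functions are infima, over $\theta'$, of functions
$$
m(\sigma)=\inf_\mu u(\mu,\sigma),\qquad u(\mu,\sigma)=P_{\mu,\sigma^2I}\cdot\rho_{\theta'} .
$$
So it suffices to treat $m$. A normal distribution is a location mixture of normal distributions of any smaller scale, which settles the normal case.

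Direct differentiation shows that the Student kernel $\sigma^\nu(\sigma^2+|x-\mu|^2)^{-(\nu+d)/2}$ is annihilated by
$$
\Delta_\mu+\partial_\sigma^2+\frac{1-\nu}{\sigma}\partial_\sigma=\Delta_\mu+\nu^2\sigma^{2\nu-2}\partial_s^2 . \tag{2}
$$
Hence so are $u$ and every affine function of $s$. Let $A(s)$ be the affine function agreeing with $m$ at two points $s_1<s_2$. Then $u-A\ge0$ for $s\in\{s_1,s_2\}$. As $|\mu|\to\infty$, the function $u$ tends uniformly on $[s_1,s_2]$ to $c(\sigma(\theta'))$, which is at least $A$ there. The minimum principle for the elliptic operator (2) gives $u\ge A$ on the whole strip. Thus $m$ is concave. Being bounded on $(0,\infty)$, it is nondecreasing. ∎

**Theorem 1.2.** Let a bounded radial estimator in either family have $\varepsilon^*>0$, and put $\lambda=(1-\varepsilon^*)/\varepsilon^*$. After a constant is added to $\ell$,
$$
V<0,\qquad \lim_{\sigma\to\infty}V(\sigma)=0,\qquad \ell(\sigma,r)\ge-\lambda c(\sigma), \tag{3}
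$$
$$
c>0,\qquad \inf_{\sigma\le1}c(\sigma)>0,\qquad \liminf_{\sigma\to\infty}c(\sigma)=0. \tag{4}
$$

**Proof.** By (1), $\inf c$ is finite. Normalize it to zero, so that $V\le0$. Fix $0<\eta<\varepsilon^*$ and $\theta$ of scale $\sigma$, and take $\mathcal K$ from Definition 1.2.

Let $Q_n=(1-\eta)P_\theta+\eta G_n$, where the $G_n$-mass of every bounded set tends to zero. Then $G_n\cdot\rho_{\theta'}\to c(\sigma(\theta'))$ uniformly on $\mathcal K$. Since the minimizers lie in $\mathcal K$, every sequence $\theta_n\in\Theta$ satisfies
$$
\liminf_n Q_n\cdot\rho_{\theta_n}\ge(1-\eta)V(\sigma)+\eta\min_{\theta'\in\mathcal K}c(\sigma(\theta')). \tag{5}
$$

First take scales $\tau_n\to\infty$, $\tau_n\ge\sigma$. By Theorem 1.1, $m_{\tau_n}(\sigma)\le V(\tau_n)$. Hence there are $\theta_n$ of scale $\tau_n$ with $P_\theta\cdot\rho_{\theta_n}\le V(\tau_n)+1/n$. The densities of $G_n=P_{\theta_n}$ tend uniformly to zero, so (5) gives
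$$
V(\infty)\ge(1-\eta)V(\sigma)+\eta\min_{\theta'\in\mathcal K}c(\sigma(\theta')). \tag{6}
$$
Dropping the last term and letting $\sigma\to\infty$, we get $V(\infty)=0$.

Next let $\theta_n$ have a fixed scatter of scale $\tau$ and centres tending to infinity. Take $G_n=\delta_{x_n}$ with $r_{\theta_n}(x_n)=r$. Then (5) gives
$$
(1-\eta)c(\tau)+\eta\,\ell(\tau,r)\ge(1-\eta)V(\sigma).
$$
Letting $\sigma\to\infty$ and $\eta\uparrow\varepsilon^*$ yields $\ell\ge-\lambda c$.

If $c(\tau)=0$, then $\ell(\tau,\cdot)\ge0$ and $V(\tau)\le0$. This forces $\ell(\tau,\cdot)=0$, contrary to the uniqueness of the minimizing location. Thus $c>0$, and (6) gives $V<0$. Finally, $\lambda c(\sigma)\ge-V(\sigma)\ge-V(1)$ for $\sigma\le1$. So the zero infimum of $c$ is approached as $\sigma\to\infty$. ∎

All our extremal examples have a common form. Let $U>0$ be a random variable whose logarithm has a continuous log-concave density. Let $X\sim P_{0,I}$ be independent of $U$, and put
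$$
b(r)=\Pr(U>r),\qquad \Phi(t)=\Pr(\ln|X|-\ln U<t).
$$
For $0\le\eta\le1/2$ with $\eta<\Phi(0)$, define
$$
\ell(\sigma,r)=\sigma^{-\gamma}\big(\eta-b(r)\big),\qquad \gamma=\frac{\Phi'(0)}{\Phi(0)-\eta}. \tag{7}
$$

**Theorem 1.3.** In either family, (7) defines an affine equivariant bounded radial estimator with $\varepsilon^*\ge\eta$. For $0<\varepsilon<\eta$, the number $\ln K(\varepsilon)$ is the unique root $t$ of
$$
\Phi'(t)=\gamma\Big(\Phi(t)-\frac{\eta}{1-\varepsilon}\Big). \tag{8}
$$

**Proof.** Equivariance is clear, so let the model distribution be $P=P_{0,I}$. Among ellipsoids of a given volume, the centred ball has strictly the largest $P$-probability. Averaging over $U$ gives
$$
P\cdot b(r_\theta)\le\Phi(\ln\sigma(\theta)),
$$
with equality only for $\theta=(0,\sigma^2I)$.

The density of $\ln|X|$ is log-concave. Convolutions and indefinite integrals preserve log-concavity (Prékopa 1973). Hence, for $0\le\beta<1$, the function $\ln(\Phi-\beta)$ is concave where it is defined. The density of $\ln|X|$ also extends to a bounded analytic function on a complex strip, so $\Phi$ is real analytic. Since $\Phi$ is bounded and nonconstant, the concavity is strict.

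Thus $e^{-\gamma t}(\Phi(t)-\beta)$ has at most one critical point, and that point is its unique maximizer. It exists if $\beta>0$. For $\beta=\eta$ it is $t=0$, which proves Fisher consistency.

Let $Q=(1-\varepsilon)P+\varepsilon G$ with $\varepsilon<\eta$. Since $1-\varepsilon>\eta$, some fixed parameter of large scale has criterion value at most $-\delta<0$ for all $G$. Every $\theta$ with $Q\cdot\rho_\theta\le-\delta$ satisfies
$$
\sigma(\theta)^{-\gamma}\ge\delta,\qquad P\cdot b(r_\theta)\ge\eta-\varepsilon .
$$
By the second inequality, $P(r_\theta\le r_0)\ge(\eta-\varepsilon)/2$ for a fixed $r_0$. This bounds the smallest eigenvalue of $\Sigma$ from below. The first inequality then bounds the largest eigenvalue, and consequently $|\mu|$ is bounded too. So minimizers exist and stay in a compact set.

For $G=\delta_x$ and $|x|\to\infty$, the criterion converges locally uniformly to $-(1-\varepsilon)\sigma^{-\gamma}(P\cdot b(r_\theta)-\beta)$, where $\beta=\eta/(1-\varepsilon)$. This gives (8). ∎

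**Example 1.1: Gaussian weights.** Let $b(r)=e^{-\alpha r^2/2}$. In the normal family,
$$
\Phi(t)=(1+\alpha e^{-2t})^{-d/2}.
$$
Here $\eta=0$ gives the Rényi estimator, and $\eta=\alpha(1+\alpha)^{-1-d/2}$ gives the power estimator of Basu et al. (1998). General $\eta$ gives the Bregman scores in formula (2) of Kanamori and Fujisawa (2014).

**Example 1.2: A remote cutoff.** Let $\ln U=\ln R+S/R^2$, where $R$ is large and $S$ has density $6s(1-s)$ on $[0,1]$. Then $b$ is a smoothed indicator of $[0,R]$. The estimator resembles the minimum volume ellipsoid of Rousseeuw (1985), but it trades coverage against volume instead of fixing the coverage.

## 2. STUDENT FAMILIES

The bound of this section holds at every contamination level below the breakdown point. It requires no differentiability of the criterion.

**Theorem 2.1.** Every bounded radial estimator in the Student family satisfies
$$
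K(\varepsilon)>\left[\frac{(1-\varepsilon)(1-\varepsilon^*)}{1-\varepsilon-\varepsilon^*}\right]^{1/\nu}\qquad\text{for }0<\varepsilon<\varepsilon^*. \tag{9}
$$

**Proof.** Normalize as in Theorem 1.2. In this proof every scale, including the index of $m$, is expressed by its $\nu$-th power. Put
$$
a=\frac{\varepsilon}{1-\varepsilon},\qquad k=\frac{\lambda}{\lambda-a}=\frac{(1-\varepsilon)(1-\varepsilon^*)}{1-\varepsilon-\varepsilon^*}>1,
$$
and suppose that $K(\varepsilon)^\nu\le k$. Define
$$
W(s,z)=\inf_i\,[m_i(s)+z\,c(i)]\quad(0\le z\le a),\qquad \Psi(j)=kW(j/k,a)-V(j).
$$
By Theorem 1.1, $W$ is jointly concave. By (1) and (4), $V(s)=W(s,0)\le W(s,z)\le0$. Thus $\Psi$ is locally Lipschitz, and (3) gives
$$
\lim_{j\to\infty}\Psi(j)=0. \tag{10}
$$
We show that $\Psi$ is positive and is nondecreasing along an unbounded set, which contradicts (10).

*Positivity.* Write $P_{(s)}$ for the centred spherical Student distribution with $\sigma^\nu=s$. Contaminate $P_{(j/k)}$ by mass $\varepsilon$ at $x$, and let $\theta'$ be a limit point of the estimates as $|x|\to\infty$. Put $i=\sigma(\theta')^\nu$. By locally uniform convergence, $\theta'$ minimizes the limiting criterion. Together with our supposition, this gives
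$$
i\le j,\qquad W(j/k,a)=P_{(j/k)}\cdot\rho_{\theta'}+a\,c(i). \tag{11}
$$
The density of $P_{(j)}$ is everywhere strictly smaller than $k$ times that of $P_{(j/k)}$. The function $\rho_{\theta'}+\lambda c(i)$ is nonnegative by (3), and positive near infinity. Therefore
$$
\begin{aligned}
V(j)+\lambda c(i)&\le P_{(j)}\cdot\big(\rho_{\theta'}+\lambda c(i)\big)\\
&<k\,P_{(j/k)}\cdot\big(\rho_{\theta'}+\lambda c(i)\big)\\
&=kW(j/k,a)+k(\lambda-a)c(i).
\end{aligned}
$$
Since $k(\lambda-a)=\lambda$, this says that $\Psi(j)>0$.

*Monotonicity.* Consider the set of records
$$
\mathcal R=\{j:\ c(j)\le c(i)\text{ for all }i\le j\}.
$$
It is closed in $(0,\infty)$, and unbounded by (4). For $j\in\mathcal R$ put
$$
C_j(s)=\sup_{0\le z\le a}\,[W(s,z)-z\,c(j)].
$$
This function is concave, since it is a partial supremum of a jointly concave function. It satisfies
$$
\begin{aligned}
C_j(s)&\ge V(s), &&\text{with equality at }s=j,\\
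C_j(s)&\ge W(s,a)-a\,c(j), &&\text{with equality at }s=j/k.
\end{aligned} \tag{12}
$$
The inequalities come from $z=0$ and $z=a$. The first equality follows from $W(j,z)\le V(j)+z\,c(j)$. For the second, use (11) and $c(i)\ge c(j)$ to obtain
$$
W(j/k,z)\le W(j/k,a)-(a-z)c(i)\le W(j/k,a)-(a-z)c(j).
$$

By (12), a supporting slope of $C_j$ at $j$ is one for $V$ at $j$. Likewise, a supporting slope of $C_j$ at $j/k$ is one for $W(\cdot,a)$ at $j/k$. The slopes of $C_j$ are nonincreasing, so
$$
\Psi'(j)=\partial_sW(j/k,a)-V'(j)\ge0\quad\text{for almost every }j\in\mathcal R .
$$

Now let $j<j'$ be records with no record between them. Then $c(j)=c(j')$, since otherwise the first point after $j$ at which $c$ takes an intermediate value would be a record. Hence $C_j=C_{j'}$, and (12) gives
$$
\Psi(j')-\Psi(j)=\int_j^{j'}\big[C_j'(s/k)-C_j'(s)\big]\,ds\ge0 .
$$
Integrating $\Psi'$ over $\mathcal R$ and over its gaps shows that $\Psi$ is nondecreasing on $\mathcal R$. ∎

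**Theorem 2.2.** Let $0<\varepsilon<\eta\le1/2$. Over all bounded radial estimators in the Student family with $\varepsilon^*\ge\eta$,
$$
\inf K(\varepsilon)=\left[\frac{(1-\varepsilon)(1-\eta)}{1-\varepsilon-\eta}\right]^{1/\nu}.
$$
The infimum is not attained. The estimators of Example 1.2 approach it as $R\to\infty$, for all $\varepsilon<\eta$ simultaneously.

**Proof.** The right side of (9) increases with $\varepsilon^*$, which gives the strict lower bound.

The density of $\ln|X|$ is proportional to $e^{du}(1+e^{2u})^{-(\nu+d)/2}$. Hence, in Example 1.2, $\Phi(t)\to1$ and $\Phi'(t)/\Phi'(0)\to e^{-\nu t}$ for every fixed $t$. The ratio of the left side of (8) to the right side therefore tends to
$$
e^{-\nu t}\,\frac{(1-\varepsilon)(1-\eta)}{1-\varepsilon-\eta}.
$$
This limit crosses $1$ strictly at one point, so the unique root of (8) converges to that point. ∎

**Remark 2.1.** The ratio in brackets in (9) also occurs in the explosion bias of monotone M-estimators of scale (Martin and Zamar 1989). There it comes from a single estimating equation, whereas Theorem 2.1 allows the criterion to be nonmonotone and to change its shape with the scale. The operator (2) is classical. For $\nu<2$ it is the extension operator of Caffarelli and Silvestre (2007).

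**Conclusion 2.1.** For bounded radial estimators with breakdown point $1/2$, the infimum of the inflation is $[(1-\varepsilon)/(1-2\varepsilon)]^{1/\nu}$ in every dimension. In the Cauchy family, one third of distant outliers more than doubles the estimated scale at some model distribution. No sacrifice of efficiency avoids this.

## 3. THE NORMAL FAMILY

The bound (9) tends to $1$ as $\nu\to\infty$. Accordingly, in the normal family the effect of distant outliers can be made arbitrarily small. We now find what this costs.

Let $Z$ be standard normal in $\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L_2(P_{0,I})$. We use the radial Hermite polynomials
$$
H_2(z)=|z|^2-d,\qquad H_4(z)=|z|^4-2(d+2)|z|^2+d(d+2).
$$
With $t=\ln\sigma$, the first two $t$-derivatives of the density of $N(0,e^{2t}I)$ equal that density multiplied by $H_2$ and by $H_4+2H_2$, evaluated at $e^{-t}x$. Put
$$
g_t(z)=\ell(e^t,|z|),\qquad L_t(x)=g_t(e^{-t}x).
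$$

**Definition 3.1.** A bounded radial estimator in the normal family is *smooth* if the following conditions hold.

- $L_t(x)$ is continuously differentiable in $(t,x)$, and its derivatives are bounded for bounded $t$.
- $\partial_tL_t(x)$ has a limit as $|x|\to\infty$.
- The numbers
$$
p(t)=E[Z^{\rm t}\nabla g_t(Z)]=E[g_tH_2],\qquad h(t)=-E\big[(\partial_tL_t)(e^tZ)H_2(Z)\big]
$$
are positive.

Up to positive factors, $p$ and $h$ are the curvatures of the expected criterion in location and log-scale. Their positivity is the usual invertibility condition. By symmetry, the standard formula (Broniatowski and Vajda 2009, Corollary 1.1) gives the following influence functions at $N(0,e^{2t}I)$, which we take as definitions:
$$
\mathrm{IF}_\mu(x;t)=\frac{d\,e^t\,\nabla g_t(e^{-t}x)}{p(t)},\qquad \mathrm{IF}_{\ln\sigma}(x;t)=-\frac{\partial_tL_t(x)}{h(t)}.
$$
We study the quantities
$$
\kappa(T)=\sup_t\lim_{|x|\to\infty}|\mathrm{IF}_{\ln\sigma}(x;t)|,\qquad v(T)=\sup_t\frac{d\,E|\nabla g_t(Z)|^2}{p(t)^2}.
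$$
Thus $\kappa(T)$ is the influence of a distant outlier on the log-scale. The number $v(T)\ge1$ is the asymptotic variance of the location estimator relative to the sample mean.

### 3.1 A substitute for concavity

For a bounded continuously differentiable function $g$ with bounded gradient, put $p=E[gH_2]$ and
$$
D(u)=\frac1u\Big[Eg(Z)-\inf_\mu Eg(\mu+e^{-u}Z)\Big]\ge0,\qquad u>0.
$$
Let $n\ge0$ be a real number, and let $\pi$ be a finitely supported measure on $(0,\infty)$ with total mass $|\pi|$. Call $(n,\pi)$ *admissible for $v$* if
$$
p\le n\,(Eg-\inf g),\qquad E[gH_4]+2p\le np+\int D\,d\pi \tag{13}
$$
for all such $g$ with $p>0$ and $d\,E|\nabla g|^2\le vp^2$. Let $N(v)$ be the infimum of $n+|\pi|$ over admissible pairs. It depends only on $v$ and $d$, and it is nondecreasing in $v$.

**Theorem 3.1.1.** For every fixed $d$, the function $N$ is finite and
$$
\limsup_{v\downarrow1}N(v)\le2,\qquad \limsup_{v\to\infty}\frac{N(v)}{\ln v}\le2 .
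$$

**Proof.** We use the Gaussian Poincaré inequality $\operatorname{Var}g\le E|\nabla g|^2$. Fix $0<\zeta<1/2$.

*Variance near one.* Write $g=Eg+pH_2/(2d)+g^\perp$. Then $E|\nabla g^\perp|^2=E|\nabla g|^2-p^2/d$, so $\|g^\perp\|\le p\sqrt{v-1}$. The density of $\sqrt\zeta Z$ relative to that of $Z$ is at most $\zeta^{-d/2}$. Hence
$$
Eg-\inf g\ge Eg(Z)-Eg(\sqrt\zeta Z)\ge p\Big(\frac{1-\zeta}2-\zeta^{-d/2}\sqrt{v-1}\Big).
$$
Also $E[gH_4]\le p\|H_4\|\sqrt{v-1}$. Taking $\pi=0$, and letting $v\downarrow1$ and then $\zeta\downarrow0$, proves the first limit relation.

*A bounded replacement for $H_2$.* Fix $M\ge2$. Let $Y$ be uniform on $\{-1,1\}^d$ and independent of $Z$. For $0<\delta\le1/2$, the density of $\sqrt{M\delta}\,Y+\sqrt{1-\delta}\,Z$ relative to that of $Z$ is
$$
q_\delta(z)=(1-\delta)^{-d/2}\exp\Big\{-\frac{\delta(|z|^2+Md)}{2(1-\delta)}\Big\}\prod_{i=1}^d\cosh\frac{\sqrt{M\delta}\,z_i}{1-\delta}.
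$$
Put $\chi_\delta=2(q_\delta-1)/(M\delta)$. Each $\chi_\delta$ is bounded, has mean zero, and is negative outside a ball. As $\delta\to0$, it tends locally uniformly to $(1-1/M)H_2$. Hence the set
$$
S_\delta=\{\chi_\delta>(1-1/M)H_2+1/M\}
$$
is bounded, and it misses any given ball when $\delta$ is small. We can therefore choose arbitrarily many $\delta_1,\dots,\delta_J$ with disjoint sets $S_{\delta_j}$.

The bound $\cosh y\le e^{|y|}$ gives $q_\delta\le2^{d/2}e^{Md}$. The bound $\cosh y\le e^{y^2/2}$ gives $\ln q_\delta\le C_1\delta(1+|z|^2)$. Since $q-1\le q\ln q$, it follows that
$$
\chi_\delta-(1-1/M)H_2\le C_2(1+|z|^2),
$$
where $C_1$ and $C_2$ depend only on $M$ and $d$. Take $J\ge MC_2$, and let $\chi$ be the average of the $\chi_{\delta_j}$. Then $\chi$ is bounded and
$$
\chi\le\Big(1-\frac1M\Big)H_2+\frac1M+\frac{1+|z|^2}{M}=H_2+\xi,\qquad \xi=\frac{d+2}{M}. \tag{14}
$$

*Large variance.* Put $w=1-\zeta$ and
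$$
\tilde g(z)=Eg(\sqrt w\,z+\sqrt\zeta\,Z),\qquad F=\tilde g-\inf\tilde g\ge0.
$$
This smoothing preserves the mean and does not increase the variance. It multiplies the Hermite components of degrees 2 and 4 by $w$ and $w^2$. Therefore, with $e^{-2u_0}=\zeta$,
$$
EF=u_0D(u_0),\quad E[FH_2]=wp,\quad E[FH_4]=w^2E[gH_4],\quad \|F\|\le EF+p\sqrt v. \tag{15}
$$
Define $u_j$ by $e^{-2u_j}=1-w\delta_j$, so that $u_j\le\delta_j$. The number $E[\tilde g\,q_{\delta_j}]$ is an average of values $Eg(\mu+e^{-u_j}Z)$. Consequently,
$$
-E[F\chi_{\delta_j}]\le\frac{2u_jD(u_j)}{M\delta_j}\le\frac2M D(u_j). \tag{16}
$$
Choose $M$ so large that $2/M+2\xi u_0\le\zeta$. All these choices are independent of $g$ and $v$.

Put $R^2=(2+\zeta)\ln v$ and $\Lambda(z)=|z|^4\mathbf 1(|z|>R)$. The norm $\|\Lambda\|$ is at most a polynomial in $R$ times $e^{-R^2/4}$, so $\sqrt v\,\|\Lambda\|\to0$ as $v\to\infty$.

By (14), the function $H_2-\chi+2\xi$ is at least $\xi$. It is asymptotic to $|z|^2$ at infinity, while $H_4\le|z|^4$ outside a fixed ball. Hence, for large $v$,
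$$
H_4\le(1+\zeta)R^2(H_2-\chi+2\xi)+\Lambda .
$$
Multiply by $F$ and take expectations. By (15), (16) and the Cauchy–Schwarz inequality,
$$
w^2E[gH_4]\le(1+\zeta)R^2\Big[wp+\frac2{MJ}\sum_{j=1}^JD(u_j)+2\xi u_0D(u_0)\Big]+o(1)\big[p+D(u_0)\big],
$$
where $o(1)$ is uniform in $g$. This gives the second inequality in (13) with
$$
n=\frac{(1+\zeta)R^2}{w}+3,\qquad |\pi|\le\frac{(1+\zeta)\zeta R^2}{w^2}+o(1).
$$
Similarly, multiplying $H_2\le R^2+\Lambda$ by $g-\inf g$ gives
$$
p\le(R^2+o(1))(Eg-\inf g)+o(1)\,p .
$$
For large $v$ this implies the first inequality in (13) with the same $n$. Letting $v\to\infty$ and then $\zeta\downarrow0$ proves the second limit relation. Finiteness for all $v$ follows from monotonicity. ∎

### 3.2 Applications to pseudodistance estimators

**Theorem 3.2.1.** Every smooth bounded radial estimator in the normal family with $\varepsilon^*>0$ and $v(T)\le v<\infty$ satisfies
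$$
\kappa(T)\ge\frac{\varepsilon^*}{1-\varepsilon^*}\cdot\frac1{N(v)}. \tag{17}
$$

**Proof.** Normalize as in Theorem 1.2, and regard $V$ and $c$ as functions of $t=\ln\sigma$. Fisher consistency gives $E(\partial_tL_t)(e^tZ)=0$. Differentiating $V$ twice, we obtain
$$
V'=p,\qquad h=E[g_tH_4]+2p-V''. \tag{18}
$$

Fix $\tau>0$ and put
$$
\bar c=\max_{[0,\tau]}c,\qquad \bar V=\max(V,-\lambda\bar c).
$$
The function $\bar V$ is nondecreasing, takes values in $[-\lambda\bar c,0]$, and equals $V$ on $[0,\tau]$. For $t\in[0,\tau]$, Fisher consistency and (3) give
$$
\inf_\mu Eg_t(\mu+e^{-u}Z)\ge\bar V(t-u).
$$
If $D_t$ denotes the function $D$ for $g=g_t$, it follows that
$$
\int_0^\tau D_t(u)\,dt\le\frac1u\int_0^\tau\big[\bar V(t)-\bar V(t-u)\big]dt\le\lambda\bar c\qquad\text{for all }u>0.
$$

Let $(n,\pi)$ be admissible for $v$. Integrate (18) and use the second inequality in (13):
$$
\int_0^\tau h\,dt\le n\big[V(\tau)-V(0)\big]+|\pi|\lambda\bar c+V'(0)-V'(\tau).
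$$
Here $V(\tau)<0<V'(\tau)$. The first inequality in (13), together with (3), gives $V'(0)\le n(V(0)+\lambda\bar c)$. Thus the integral is at most $(n+|\pi|)\lambda\bar c$, and so
$$
\int_0^\tau h\,dt\le N(v)\lambda\bar c. \tag{19}
$$

On the other hand, for $t\in[0,\tau]$ dominated convergence gives
$$
c(t)-c(\tau)=\int_t^\tau h(u)\lim_{|x|\to\infty}\mathrm{IF}_{\ln\sigma}(x;u)\,du\le\kappa(T)\int_0^\tau h\,du .
$$
Combining this with (19), we get $\bar c\le c(\tau)+\kappa(T)N(v)\lambda\bar c$. Now $\bar c\ge c(0)>0$, while by (4) $c(\tau)$ can be made arbitrarily small. Hence $\kappa(T)N(v)\lambda\ge1$. ∎

Let $\kappa^*(\eta,v)$ be the infimum of $\kappa(T)$ over smooth bounded radial estimators in the normal family with $\varepsilon^*\ge\eta$ and $v(T)\le v$.

**Theorem 3.2.2.** For fixed $d$ and $0<\eta\le1/2$,
$$
\lim_{v\downarrow1}\kappa^*(\eta,v)=\frac{\eta}{2(1-\eta)},\qquad \lim_{v\to\infty}\kappa^*(\eta,v)\ln v=\frac{\eta}{2(1-\eta)}.
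$$

**Proof.** The lower bounds follow from Theorems 3.1.1 and 3.2.1. For the upper bounds we use (7). At $P_{0,I}$, its expected criterion along $\theta=(0,e^{2t}I)$ is $e^{-\gamma t}(\eta-\Phi(t))$. Thus $h(0)=\gamma\Phi'(0)-\Phi''(0)$, and
$$
\kappa(T)=\frac{\gamma\eta}{h(0)}=\frac{\eta}{\Phi(0)-\eta}\Big(\gamma-\frac{\Phi''(0)}{\Phi'(0)}\Big)^{-1},\qquad
v(T)=\frac{d\,E\,b'(|Z|)^2}{\Phi'(0)^2}. \tag{20}
$$

In Example 1.1,
$$
-\frac{\Phi''(0)}{\Phi'(0)}=2-\frac{(d+2)\alpha}{1+\alpha},\qquad v(T)=\Big[\frac{(1+\alpha)^2}{1+2\alpha}\Big]^{1+d/2}.
$$
As $\alpha\downarrow0$, we have $\Phi(0)\to1$, $\gamma\to0$ and $v(T)\to1$. So (20) gives the first limit.

In Example 1.2, $U^2=R^2+O(1)$. The density of $\ln|Z|$ is proportional to $\exp(du-e^{2u}/2)$, and $\Phi'(t)$ is its expectation at $u=t+\ln U$. Hence, as $R\to\infty$,
$$
\Phi(0)\to1,\qquad \gamma\to0,\qquad -\frac{\Phi''(0)}{\Phi'(0)}\sim R^2,\qquad -\ln\Phi'(0)\sim\frac{R^2}2 .
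$$
Moreover, $|b'(r)|\le3r/2$ and $E\big[|Z|\,|b'(|Z|)|\big]=\Phi'(0)$. So (20) yields
$$
\kappa(T)\sim\frac{\eta}{(1-\eta)R^2},\qquad v(T)\le\frac{3d}{2\Phi'(0)}=e^{(1+o(1))R^2/2}.
$$
A suitable choice $R^2=(2-o(1))\ln v$ gives the second limit. ∎

**Corollary 3.2.1.** Consider the smooth bounded radial estimators in the normal family whose breakdown point and location efficiency are at least those of the power estimator of order $\alpha$. As $\alpha\downarrow0$, the power estimator minimizes $\kappa$ among them up to a factor $1+o(1)$.

**Proof.** By Theorem 1.3 and (20), the power estimator has
$$
\varepsilon^*\ge\alpha(1+\alpha)^{-1-d/2},\qquad v(T)\to1,\qquad \kappa(T)=\frac{\alpha(1+\alpha)}{2+d\alpha^2}\sim\frac\alpha2 .
$$
By (17), every competitor has $\kappa\ge(1-o(1))\alpha/2$. ∎

**Remark 3.2.1.** The conflict studied here was known for particular criteria. Fujisawa and Eguchi (2008) established the small bias of the Rényi estimator under heavy distant contamination. Its spurious minima at small scales were observed by Jones et al. (2001). They were analysed by Kuchibhotla, Mukherjee and Basu (2019), who proposed bridge divergences as a compromise. Kanamori and Fujisawa (2014) showed that the Rényi score is the only redescending member of the family of Bregman scores in Example 1.1.

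The theorems above cover all bounded radial criteria, smooth ones in the normal case, and give the optimal constants in the compromise. A different trade-off, between variance and breakdown point within a class of divergences, is studied by Roy et al. (2026).

**Remark 3.2.2.** Decomposability is essential. Take Example 1.1 with $\eta=0$ and $\Phi(0)>1/2$. Following the idea of constrained M-estimation (Kent and Tyler 1996), minimize only over those $\theta$ with $Q\cdot b(r_\theta)\ge1/2$. The compactness argument of Theorem 1.3 gives breakdown point $1/2$.

If $(1-\varepsilon)\Phi(0)>1/2$, the true parameter is feasible and uniquely minimizes the limiting criterion, so $K(\varepsilon)=1$ in both families. The constraint is inactive near the model. In the normal family, this estimator therefore has $\kappa=0$, and its efficiency tends to one as $\alpha\downarrow0$.

**Conclusion 3.2.1.** For small $\alpha$, the residual influence of the power estimator found by Broniatowski and Vajda is asymptotically the least that its breakdown point and efficiency permit among smooth bounded radial estimators. Within this class it can be reduced only at a severe cost. Breakdown point $1/2$ together with distant influence $\kappa\downarrow0$ requires relative location variance $\exp\{(1-o(1))/(2\kappa)\}$, and this exponent is sharp.

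**Problem 3.2.1.** Determine $\kappa^*(\eta,v)$ for intermediate values of $v$. Decide whether (9) remains valid for bounded criteria that are not translation invariant.
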